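\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Rad}{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}

\title{The Price of a Non-Linearity in Dimension Free Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear embedding $x\mapsto A^tx$ into $\RR^k$, metric learning generalizes at the rate $s^2/\sqrt n$, where $s^2=\norm{AA^t}_F/k$. For non-linear embeddings $x\mapsto\phi(A^tx)$, Kozdoba and Mannor proved the weaker rate $a^2/\sqrt n$, where $a\ge s$ is the largest column norm of $A$. We determine how much of this gap can be closed. For every Lipschitz $\phi$ we give the optimal coefficient of $1/\sqrt n$ by an explicit formula, up to powers of $\log(ea/s)$ and a constant rescaling of $a$. For $s\le 1\le a$, the coefficient is $as^2$ for the sigmoid and $as$ for the ReLU. The column bound cannot be removed. Without it, every non-affine Lipschitz activation has the rate $n^{-1/4}$ up to logarithms, however smooth it is. The lower bounds come from explicit shattered sets, and apply to all learning algorithms.
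\end{abstract}

\section{Introduction}
\label{sec:intro}
In metric learning one observes $n$ pairs of features $x_i,x_i'\in\RR^d$, each marked as similar or dissimilar, and looks for a distance that predicts the marks of new pairs. Following Kozdoba and Mannor \cite{km}, we consider the distances induced by one layer of a neural network,
\begin{equation}
\label{eq:rho}
\rho_A(x,x')=\frac1k\norm{\phi(A^tx)-\phi(A^tx')}_2^2,\qquad A\in\RR^{d\times k}.
\end{equation}
Here $\phi:\RR\to\RR$ is Lipschitz and is applied to each coordinate. Features lie in the unit ball throughout. Let $w_1,\dots,w_k$ be the columns of $A$, and set $M_A=AA^t/k$.

When $\phi$ is the identity, Verma and Branson \cite{vb} bound the Rademacher complexity of a family of such distances by a constant times
\begin{equation}
\label{eq:vb}
\sup_A\norm{M_A}_F\big/\sqrt n .
\end{equation}
For general $1$-Lipschitz $\phi$, two bounds are proved in \cite{km}. Up to logarithms, they replace $\norm{M_A}_F$ by $\norm{A}_{op}\norm{A}_{2,1}/k$ (the sparse regime) and by $\norm{A}_{2,\infty}^2$ (the bounded amplification regime). Here $\norm{A}_{2,1}$ and $\norm{A}_{2,\infty}$ are the sum and the maximum of the column norms. It is pointed out in \cite{km} that (\ref{eq:vb}) implies both bounds in the linear case, but that its proof uses linearity.

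The difference can be large. Since $\norm{M_A}_F^2=k^{-2}\sum_{j,l}\inner{w_j}{w_l}^2$, the bound (\ref{eq:vb}) improves when the columns are decorrelated. For orthonormal columns it equals $1/\sqrt{kn}$, whereas both non-linear bounds equal $1/\sqrt n$. We therefore ask how far the non-linear bounds can be improved towards (\ref{eq:vb}). Consider the families
\begin{equation}
\label{eq:class}
\mc{G}_{a,s}=\{A\in\RR^{d\times k}\ :\ \norm{A}_{2,\infty}\le a,\ \ \norm{M_A}_F\le s^2\},\qquad 0<s\le a\le\infty,
\end{equation}
and let $R_n(a,s)$ be the supremum of the Rademacher complexity of their distances, over all $d$, $k$ and samples of $n$ pairs. The family with $s=a$ is the bounded amplification family of \cite{km}.

\subsection{Bounded Amplification}
Let $V(t)$ and $\omega(t)$ be the oscillations on $[-t,t]$ of $\phi$ and of $\phi'$, respectively. Define
\begin{equation}
\label{eq:psi}
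\Psi_\phi(a,s)=\frac{V(a)^2}{a^2}+a\sup_{s\le t\le a}\frac{V(t)\,\omega(t)}{t^2}.
\end{equation}
Our main result, Theorem \ref{thm:main}, identifies $\Psi_\phi$ as the factor by which the non-linearity changes (\ref{eq:vb}):
\begin{equation}
\label{eq:informal}
\sup_n\sqrt n\,R_n(a,s)\ \approx\ s^2\,\Psi_\phi(a,s).
\end{equation}
This holds for every Lipschitz $\phi$, up to absolute constants, powers of $\log(ea/s)$, and a constant rescaling of $a$.

If $\phi'$ is Lipschitz near the origin, then $\Psi_\phi=O(1+a)$. For fixed $a$ the linear bound then survives up to a logarithm, however irregular $\phi'$ is elsewhere. This covers the sigmoid, which is the non-linearity in the experiments of \cite{km}. For orthonormal columns it gives $\sqrt{\log(ek)/(kn)}$, a guarantee that improves with the width. For the ReLU, (\ref{eq:informal}) gives $as/\sqrt n$. Thus the bound $a^2/\sqrt n$ can be improved to its geometric mean with the linear bound, and no further.

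\subsection{Unbounded Amplification}
The linear bound needs no control of individual columns, and one might hope that the same is true for smooth activations. Theorem \ref{thm:quarter} shows that it is not. For \emph{every} non-affine Lipschitz $\phi$, up to logarithms,
\[
R_n(\infty,1)\approx n^{-1/4}.
\]
Under the constraint $\norm{M_A}_F\le1$ alone, any non-linearity therefore raises the number of samples needed for accuracy $\delta$ from $\delta^{-2}$ to about $\delta^{-4}$.

\subsection{Methods}
For the upper bound in (\ref{eq:informal}), we subtract a linear metric from $\rho_A$ and compare what remains of each coordinate with a Gaussian cubic form in its column. We show that this cubic form is dominated by a \emph{deterministic} quadratic form of small Frobenius norm. Averaging a quadratic form over the columns produces an inner product with $M_A$, and this is how $s^2$ enters.

For the lower bounds, we write the labels into the columns, masked by parities. The masks spread the labels over many directions, so they contribute little to $\norm{M_A}_F$. A non-linearity is correlated with parities and removes the masks. The resulting margin is a high order finite difference of a function built from $\phi$. An inequality of Marchaud type shows that this difference is large at some scale.

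\subsection{Contributions}
In summary: (\textbf{i}) We prove a generalization bound for non-linear embeddings that benefits from decorrelated columns. It contains the bounded amplification bound of \cite{km}, and has no logarithms of $n$, $d$ or $k$. (\textbf{ii}) We prove a matching lower bound for each Lipschitz activation, and so characterize the activations for which the linear bound survives. (\textbf{iii}) We show that without bounded amplification the exponent of $n$ is $1/4$ for all non-affine activations.

Sections \ref{sec:background}--\ref{sec:notation} contain background, related work and notation. Section \ref{sec:results} states the results and gives the lower bound construction. Section \ref{sec:examples} evaluates (\ref{eq:psi}) for several activations, and Section \ref{sec:conclusion} lists open questions. The remaining proofs are in the Supplementary Material.

\section{Metric Learning Background}
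\label{sec:background}
The labeled pairs $((x_i,x_i'),y_i)$, with $y_i\in\{0,1\}$, are drawn independently from a common distribution. The risk of $A$ is $\EE\,\ell(\rho_A(x,x'),y)$, where the loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument. With probability at least $1-\delta$, the risk exceeds its empirical version by at most $2R_n(a,s)+\sqrt{\log(1/\delta)/2n}$, uniformly over $\mc{G}_{a,s}$; see \cite{mohri}.

A large Rademacher complexity does not by itself show that learning is hard, so our lower bounds use a stronger notion. We say that $\mc{G}$ \emph{shatters} the pairs $(x_i,x_i')_{i\le n}$ \emph{with margin $\gamma$} if there is a threshold $\theta$ such that for every $\eps\in\{\pm1\}^n$, some $A\in\mc{G}$ satisfies
\[
\rho_A(x_i,x_i')=\theta+\eps_i\gamma\qquad\text{for all }i\le n .
\]
Let $\gamma_n(a,s)$ be the supremum of such margins for $\mc{G}_{a,s}$, over all $d$, $k$ and samples. Clearly $\gamma_n(a,s)\le R_n(a,s)$.

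Shattering constrains every learner, by the usual argument. Suppose that $2n$ pairs are shattered with margin $\gamma$. Take the uniform distribution on them, fix their labels at random, and use the margin loss of \cite{vb,km},
\[
\ell(\rho,1)=\min\{1,(\rho-\theta+\gamma)_+\},\qquad \ell(\rho,0)=\min\{1,(\theta+\gamma-\rho)_+\}.
\]
Some $A\in\mc{G}$ has risk zero. However, $n$ samples leave at least half of the labels unseen, and $\ell(\rho,0)+\ell(\rho,1)\ge\min\{1,2\gamma\}$ for all $\rho$. Hence any algorithm, whatever distance it outputs, has expected risk at least $\frac14\min\{1,2\gamma\}$ for some labeling.

\section{Literature}
\label{sec:literature}
Uniform bounds for linear metrics are given in \cite{vb,cao,jain}. They are extended in \cite{tatli} to kernel metrics, where the non-linear map is fixed and precedes the learned linear one. For learned non-linear embeddings, the norm based bounds of \cite{km} build on the covering estimates of \cite{bft}. The analysis of deep metrics in \cite{zhou} uses the pseudo-dimension, and so depends on the size of the network.

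The closest work outside metric learning is that of Vardi, Shamir and Srebro \cite{vss}, on predictors $x\mapsto u^t\phi(A^tx)$ with $\norm{A}_{op}$ bounded. They show that the sample complexity grows with the width if $\phi$ has a corner at the origin, and that it does not if $\phi$ has a suitably convergent power series. The idea that regularity at the origin matters is theirs. Our family and constraint are different, and our formula applies to all Lipschitz activations. Smoothness is also exploited in \cite{dg,ms}. A lower bound for classifiers under Schatten norm constraints appears in \cite{grs}, and a recent width free bound under joint spectral and Frobenius constraints in \cite{shamir}. To our knowledge, no earlier work decides whether (\ref{eq:vb}) holds for the distances (\ref{eq:rho}) with a non-linear $\phi$.

Several of our tools are borrowed. The use of the non-commutative Khintchine inequality for sums of tensor powers goes back to Rudelson \cite{rudelson}. Sums of neurons weighted by parities were used for statistical query lower bounds in \cite{goel}. Lemma \ref{lem:marchaud} is a variant of Marchaud's inequality \cite{dl}, and its smoothing operator is modeled on that of Foucart, Kryakin and Shadrin \cite{fks}. The upper bound in Theorem \ref{thm:quarter} applies the localization argument of Srebro, Sridharan and Tewari \cite{sst} to each column.

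\section{Notation}
\label{sec:notation}
The Rademacher complexity of $\mc{F}\subset\RR^n$ is $\Rad(\mc{F})=\frac1n\EE\sup_{f\in\mc{F}}\sum_i\eps_if_i$, where the $\eps_i$ are independent uniform signs. The letters $g_i,g_i',g_i''$ denote independent standard Gaussians. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We write $\norm{\cdot}$ for the Euclidean norm, and $|z|=\max\{|u|,|v|\}$ for $z=(u,v)\in\RR^2$. For matrices, $\inner{M}{M'}=\tr(M^tM')$, and $\preceq$ is the positive semidefinite order. Set
\[
\psi(u,v)=(\phi(u)-\phi(v))^2,\qquad z_i(w)=(\inner{w}{x_i},\inner{w}{x_i'}),
\]
so that $\rho_A(x_i,x_i')=\frac1k\sum_j\psi(z_i(w_j))$.

The oscillation, $\osc$, of a function is its supremum minus its infimum. For $\phi'$, which exists almost everywhere, null sets are ignored. Besides $V(t)$ and $\omega(t)$, we use
\[
\omega_\eta(t)=\osc_{|u|\le t}\ \frac{\phi(u+\eta)-\phi(u-\eta)}{2\eta},\qquad \eta>0.
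\]
These quotients converge to $\phi'$ almost everywhere, and hence
\begin{equation}
\label{eq:liminf}
\liminf_{\eta\to0}\omega_\eta(t)\ge\omega(t).
\end{equation}
For features of norm at most $b$, all results hold with $(a,s)$ replaced by $(ab,sb)$.

\section{Results}
\label{sec:results}
Sections \ref{sec:bounded} and \ref{sec:unbounded} state the results with and without a column bound. All the lower bounds come from one construction, which is given in Section \ref{sec:construction}.

\subsection{Bounded Amplification Case}
\label{sec:bounded}
\begin{thm}
\label{thm:main}
Let $\phi$ be Lipschitz and let $0<s\le a<\infty$. For every $n$,
\begin{equation}
\label{eq:upper}
R_n(a,s)\le C\sqrt{\log(ea/s)}\ \frac{s^2\,\Psi_\phi(a,s)}{\sqrt n}.
\end{equation}
For every $n\ge n_0(\phi,a,s)$,
\begin{equation}
\label{eq:lower}
R_n(14a,s)\ge\gamma_n(14a,s)\ge\frac{c}{\log^4(ea/s)}\ \frac{s^2\,\Psi_\phi(a,s)}{\sqrt n}.
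\end{equation}
The constants $c$ and $C$ do not depend on $\phi$.
\end{thm}

The two bounds are proved in Supplementary Material Sections \ref{app:upper} and \ref{app:lower}. With $L=\norm{\phi}_{Lip}$ we have $V(t)\le2Lt$ and $\omega(t)\le2L$, so that $\Psi_\phi(a,s)\le8L^2a/s$. In particular, the case $s=a$ of (\ref{eq:upper}) is the bounded amplification bound $CL^2a^2/\sqrt n$.

The main step towards (\ref{eq:upper}) is the following lemma, proved in Supplementary Material Section \ref{app:cubic}.

\begin{lem}
\label{lem:cubic}
Let $b_1,\dots,b_N$ lie in the unit ball of $\RR^d$ and set $\Sigma=\frac1N\sum_ib_ib_i^t$. Let $a>0$, $0<\delta\le1$ and $\Lambda=C\sqrt{\log(e/\delta)}$. Then
\[
\EE\sup_{\norm{w}\le a}\Big[\frac1{\sqrt N}\sum_{i=1}^Ng_i\inner{w}{b_i}^3-\Lambda a\,w^t\Sigma^{1/2}w\Big]\le3\Lambda\delta a^3 .
\]
\end{lem}

The matrix $\Sigma^{1/2}$ is suited to our constraint because $\norm{\Sigma^{1/2}}_F^2=\tr\Sigma\le1$. Thus the average of $w^t\Sigma^{1/2}w$ over the columns of any $A\in\mc{G}_{a,s}$ is at most $s^2$.

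Theorem \ref{thm:main} characterizes the activations for which the linear bound holds up to logarithms.

\begin{cor}
\label{cor:iff}
For a Lipschitz $\phi$, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $a<\infty$ there is $B$ such that $R_n(a,s)\le B\log^B(ea/s)\,s^2/\sqrt n$ for all $n$ and all $s\le a$.
\item[(b)] There is $B$ such that $V(t)\,\omega(t)\le Bt^2\log^B(e/t)$ for all $0<t\le1$.
\end{enumerate}
\end{cor}

The proof is in Supplementary Material Section \ref{app:cor}.

\subsection{Unbounded Amplification Case}
\label{sec:unbounded}
\begin{thm}
\label{thm:quarter}
Let $\phi$ be Lipschitz and not affine. There is $c_\phi>0$ such that for all $n$ and all $0<s\le1$,
\[
\frac{c_\phi}{\log^4(en)}\,\frac{s^2}{n^{1/4}}\ \le\ \gamma_n(\infty,s)\ \le\ R_n(\infty,s)\ \le\ C\norm{\phi}_{Lip}^2\log^{5/2}(en)\,\frac{s^2}{n^{1/4}} .
\]
The upper bound holds for all $s>0$.
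\end{thm}

For the usual activations, the two regimes together give the rate at every sample size.

\begin{cor}
\label{cor:finite}
For all $n$, both $R_n(a,s)$ and $\gamma_n(a,s)$ have the following orders.
\begin{enumerate}
\item[(a)] For the ReLU and $a\ge14s$, the order is $\min\{as\,n^{-1/2},\ s^2n^{-1/4}\}$, up to constants and powers of $\log(en)$.
\item[(b)] Let $\phi$ be Lipschitz and not affine, with $\omega(t)=O(t)$ as $t\to0$. There is $a_\phi$ such that for $s\le1$ and $a\ge a_\phi$ the order is $\min\{as^2n^{-1/2},\ s^2n^{-1/4}\}$, up to constants depending on $\phi$ and powers of $\log(en/s)$.
\end{enumerate}
\end{cor}

These results are proved in Supplementary Material Sections \ref{app:quarter} and \ref{app:cor}.

\subsection{The Shattering Construction}
\label{sec:construction}
Fix $n$ and $r>0$, and set $\eta=r/\sqrt n$. We will encode each label by moving a pre-activation by $\pm\eta$. The effect of this move on one coordinate of the distance is measured by
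\begin{equation}
\label{eq:G}
G(u,v)=\tfrac12\big[\psi(u+\eta,v)-\psi(u-\eta,v)\big].
\end{equation}
For $q\ge1$, let $S$ and $\chi$ be the sum and the product of the same $q$ independent uniform signs. Define
\[
D_q(T)=\max_{|z|\le3T,\ |h|\le T/q}\big|\EE\,\chi\,G(z+Sh)\big|,\qquad D_0(T)=\max_{|z|\le3T}|G(z)|,
\]
where $z,h\in\RR^2$. The expectation here is $2^{-q}$ times a central difference of $G$ of order $q$.

\begin{lem}
\label{lem:construct}
Let $q\ge0$ be an integer. Suppose that $T\ge s$ and $r\le T\min\{n,2^q\}^{1/4}$. Then
\[
\gamma_n(7\max\{T,r\},s)\ge\frac{s^2D_q(T)}{105\,T^2}.
\]
\end{lem}

\begin{proof}
Assume first that $q\ge1$, and let $z=(u,v)$ and $h=(h_1,h_2)$ attain $D_q(T)$. We work in $\RR\oplus\RR^{2q}\oplus\RR^n$, with the middle coordinates indexed by $\{1,\dots,q\}\times\{0,1\}$. For a word $\sigma\in\{0,1\}^q$, let $\mathbf 1_\sigma\in\RR^{2q}$ be the indicator of the set $\{(l,\sigma_l):l\le q\}$. For $\xi\in\{\pm1\}^{2q}$ set
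\[
S_\sigma(\xi)=\sum_{l=1}^q\xi_{l,\sigma_l},\qquad\chi_\sigma(\xi)=\prod_{l=1}^q\xi_{l,\sigma_l}.
\]
When $\xi$ is uniform, the functions $\chi_\sigma$ are orthonormal, and each pair $(S_\sigma,\chi_\sigma)$ is distributed as $(S,\chi)$.

Assign a word $\sigma(i)$ to each $i\le n$, using every word at most $\lceil n2^{-q}\rceil$ times. The sample is
\[
x_i=\Big(\frac{u}{6T},\ \frac{\sqrt q\,h_1}{2T}\mathbf 1_{\sigma(i)},\ \frac{e_i}{2}\Big),\qquad
x_i'=\Big(\frac{v}{6T},\ \frac{\sqrt q\,h_2}{2T}\mathbf 1_{\sigma(i)},\ 0\Big).
\]
Each block has norm at most $1/2$, so these points lie in the unit ball.

Given $\eps\in\{\pm1\}^n$, define for each $\xi$ a column $w_\xi=w_\xi'+w_\xi''$, where
\[
w'_\xi=\Big(6T,\ \frac{2T}{\sqrt q}\,\xi,\ 0\Big),\qquad
w''_\xi=\Big(0,\ 0,\ 2\eta\sum_{i=1}^n\eps_i\chi_{\sigma(i)}(\xi)\,e_i\Big).
\]
Set $m=\lceil104T^2/s^2\rceil\le105T^2/s^2$. Let $A$ consist of these $4^q$ columns, padded with zero columns to the width $k=4^qm$.

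We check the two constraints. First, $\norm{w_\xi'}^2=44T^2$ and $\norm{w_\xi''}^2=4r^2$, so $\norm{A}_{2,\infty}\le7\max\{T,r\}$. Next, by orthonormality, the $(i,i')$ entry of the last block of $\EE_\xi w_\xi''w_\xi''^t$ is $4\eta^2\eps_i\eps_{i'}$ if $\sigma(i)=\sigma(i')$, and is zero otherwise. The assumption on $r$ therefore gives
\[
\norm{\EE_\xi w_\xi''w_\xi''^t}_F\le4\eta^2\sqrt{n(1+n2^{-q})}\le4r^2\big(n^{-1/2}+2^{-q/2}\big)\le8T^2 .
\]
We have $w_\xi w_\xi^t\preceq2w_\xi'w_\xi'^t+2w_\xi''w_\xi''^t$, and the Frobenius norm is monotone on positive semidefinite matrices. Hence $\norm{M_A}_F\le2(44+8)T^2/m\le s^2$.

Finally, we compute the distances. By construction,
\[
z_i(w_\xi)=z+S_{\sigma(i)}(\xi)\,h+\big(\eta\,\eps_i\chi_{\sigma(i)}(\xi),\ 0\big).
\]
Set $\bar\psi(u,v)=\frac12[\psi(u+\eta,v)+\psi(u-\eta,v)]$, so that $\psi(u\pm\eta,v)=\bar\psi(u,v)\pm G(u,v)$. Zero columns contribute nothing, and we obtain
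\[
\rho_A(x_i,x_i')=\frac1m\,\EE\,\bar\psi(z+Sh)+\frac{\eps_i}{m}\,\EE\,\chi\,G(z+Sh).
\]
Neither expectation depends on $i$ or on $\eps$. Thus the sample is shattered with margin $D_q(T)/m$.

For $q=0$, omit the middle block and use the same argument with $S=0$ and $\chi=1$.
\end{proof}

It remains to show that one of the quantities $D_q(T)$ is large. We need orders $q$ that grow logarithmically, so we must avoid losses exponential in $q$. For $F:\RR^2\to\RR$, let
\[
\Box_tF=\sup_{u,u',v,v'\in[-t,t]}|F(u,v)-F(u',v)-F(u,v')+F(u',v')| .
\]

\begin{lem}
\label{lem:marchaud}
Let $G:\RR^2\to\RR$ be continuous and let $q$ be a positive multiple of $4$. Let $t>0$ and $T_j=2^jt$. For every integer $J\ge0$,
\[
\frac{\Box_tG}{t^2}\le Cq^3\Big(\sum_{j=0}^J\frac{D_q(T_j)}{T_j^2}+\frac{D_0(T_J)}{T_J^2}\Big).
\]
\end{lem}

The proof is in Supplementary Material Section \ref{app:marchaud}. The two lemmas combine into a lower bound that holds for every activation and every sample size.

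\begin{lem}
\label{lem:master}
Let $t\ge s$, $0<r\le tn^{1/4}$ and $\eta=r/\sqrt n$. Then
\[
\gamma_n(14\max\{t,r\},s)\ge\frac{c}{\log^4(e+r/t)}\cdot\frac{s^2r}{\sqrt n}\cdot\frac{V(t)\,\omega_\eta(t)}{t^2}.
\]
\end{lem}

\begin{proof}
Expanding the squares in (\ref{eq:G}) gives
\[
G(u,v)=\tfrac12\big[\phi(u+\eta)^2-\phi(u-\eta)^2\big]-\phi(v)\big[\phi(u+\eta)-\phi(u-\eta)\big].
\]
The first term does not depend on $v$, and the second is a product. Hence $\Box_tG=2\eta V(t)\omega_\eta(t)$.

Let $J\ge0$ be the least integer with $2^Jt\ge r$, and set $q=4(J+1)$. Lemma \ref{lem:construct} applies with order $q$ at each of the scales $T_0,\dots,T_J$, and with order $0$ at the scale $T_J$. All these scales are at most $2\max\{t,r\}$. Consequently, each of the $J+2$ terms in the parentheses in Lemma \ref{lem:marchaud} is at most $105\,\gamma_n(14\max\{t,r\},s)/s^2$. The claim follows, since $q^3(J+2)\le C\log^4(e+r/t)$.
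\end{proof}

\begin{rem}
The matrices that prove (\ref{eq:lower}) have width polynomial in $a/s$, independently of $n$. The features have dimension $n+O(\log(ea/s))$.
\end{rem}

\begin{rem}
Among the Schatten norms of $M_A$, only the trace norm preserves the exponent $1/2$. Replace the Frobenius norm by the Schatten $p$-norm, $1\le p\le2$, and take $a=\infty$. The linear rate remains $n^{-1/2}$, while Theorem \ref{thm:quarter} holds with $n^{-1/(2p)}$ in place of $n^{-1/4}$. For the upper bound, use $\tr M_A\le(2n)^{1-1/p}s^2$ in (\ref{eq:trace}) below. For the lower bound, take $t_0,\eta_0$ as in Section \ref{app:quarter}, and repeat the proof of Lemma \ref{lem:master} with $t=t_0$, $\eta=\eta_0n^{-1/(2p)}$ and $q=4\lceil\log_2(2n)\rceil$. The words $\sigma(i)$ are then distinct, so $\EE_\xi w_\xi''w_\xi''^t$ has Schatten norm $4\eta^2n^{1/p}\le4T^2$. For the term of order $0$, this matrix has rank one and norm $4r^2\le4T^2$. The rest of the proof is unchanged.
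\end{rem}

\section{Examples}
\label{sec:examples}
Table \ref{tab:examples} evaluates (\ref{eq:psi}) for several activations. Its last column changes only by a constant factor when $a$ is multiplied by $14$. For $a\ge14\max\{2,s\}$, that column is therefore the optimal coefficient of $1/\sqrt n$, up to powers of $\log(ea/s)$. The bounded amplification bound of \cite{km} gives $a^2$ in every row.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
$\phi(u)$ & $V(t)$ & $\omega(t)$ & $s^2\Psi_\phi(a,s)$\\ \hline
$u$ & $t$ & $0$ & $s^2$\\
sigmoid, $\tanh u$ & $\min\{t,1\}$ & $\min\{t^2,1\}$ & $a\min\{s^2,1\}$\\
$\max\{-1,\min\{u,1\}\}$ & $\min\{t,1\}$ & $\mathbf 1_{\{t>1\}}$ & $a\min\{s^2,1\}$\\
$\log(1+e^u)$ & $t$ & $\min\{t,1\}$ & $a\min\{s^2,s\}$\\
$u+\min\{|u|,1\}^{1+\alpha}$, $0<\alpha<1$ & $t$ & $\min\{t^\alpha,1\}$ & $a\min\{s^{1+\alpha},s\}$\\
ReLU & $t$ & $1$ & $as$
\end{tabular}
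\caption{\label{tab:examples}Values up to absolute constants, for $a\ge\max\{2,s\}$.}
\end{table}

The second and third rows agree, although one activation is analytic and the other has two corners. The last row shows that a corner at the origin does change the dependence on $s$. The fifth row shows that every exponent of $s$ between $1$ and $2$ occurs.

\section{Conclusion}
\label{sec:conclusion}
The bounded amplification bound can be improved towards the linear bound, by an amount that is determined by the product of the oscillations of $\phi$ and $\phi'$. The column bound introduced in \cite{km} is also necessary in a precise sense: if only $\norm{M_A}_F$ is controlled, no non-affine Lipschitz activation retains the rate $n^{-1/2}$.

We have not determined the correct powers of the logarithms. In particular, we do not know whether the factor $\sqrt{\log(ea/s)}$ in (\ref{eq:upper}) is ever needed. Our lower bounds are worst case over $d$ and $k$, and the rates for a prescribed small dimension or width remain open. It would also be interesting to find the analog of $\Psi_\phi$ for embeddings with several layers.

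\newpage
\appendix
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proof of Lemma \ref{lem:cubic}}
\label{app:cubic}
We use the non-commutative Khintchine inequality \cite{lp,buchholz} in the following form. If $B=\sum_ig_iE_i$ for fixed rectangular matrices $E_i$, and $p\ge1$ is an integer, then
\begin{equation}
\label{eq:nck}
\EE\norm{B}_{op}^{2p}\le(Cp)^p\max\big\{\tr[(\EE B^tB)^p],\ \tr[(\EE BB^t)^p]\big\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:cubic}]
Set $J=\lceil\log_2(1/\delta)\rceil$ and $p=J+1$. For $0\le j<J$, let $P_j$ be the spectral projection of $\Sigma$ for the interval $(4^{-j-1},4^{-j}]$. Let $P_J$ be the one for $[0,4^{-J}]$. Write $\Pi_j=P_j+\dots+P_J$ and $w^{(j)}=P_jw$. Then $\Pi_0=I$ and $\Pi_j\Sigma\Pi_j\preceq4^{-j}I$. Moreover, for $\norm{w}\le a$,
\begin{equation}
\label{eq:blocks}
\sum_{j=0}^J2^{-j}\norm{w^{(j)}}^2\le2\big(w^t\Sigma^{1/2}w+\delta a^2\big).
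\end{equation}

Consider the $d^2\times d$ random matrices
\[
B_j=\frac1{\sqrt N}\sum_ig_i\,(b_i\otimes\Pi_jb_i)(\Pi_jb_i)^t .
\]
Since $\norm{b_i}\le1$,
\[
\EE B_j^tB_j\preceq\Pi_j\Sigma\Pi_j,\qquad
\EE B_jB_j^t\preceq\frac1N\sum_i(b_ib_i^t)\otimes(\Pi_jb_ib_i^t\Pi_j)\preceq I\otimes\Pi_j\Sigma\Pi_j .
\]
Thus both expectations have spectral norm at most $4^{-j}$. Both have trace $\EE\norm{B_j}_F^2\le1$. The maximum in (\ref{eq:nck}) is therefore at most $4^{-j(p-1)}$, which gives $\EE(2^j\norm{B_j}_{op})^{2p}\le(Cp)^p4^j$. Set $Z=\max_{j\le J}2^j\norm{B_j}_{op}$. Summing over $j<p$, we get $\EE Z^{2p}\le(\lambda/2)^{2p}$ with $\lambda=C\sqrt{\log(e/\delta)}$. Hence
\begin{equation}
\label{eq:tail}
\EE(Z-\lambda)_+\le\lambda^{1-2p}\,\EE Z^{2p}\le\lambda4^{-p}\le\lambda\delta .
\end{equation}

Next, define the symmetric trilinear form
\[
\mc{T}(v_1,v_2,v_3)=\frac1{\sqrt N}\sum_ig_i\inner{v_1}{b_i}\inner{v_2}{b_i}\inner{v_3}{b_i}.
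\]
If $v_2$ and $v_3$ are in the range of $\Pi_j$, then $\mc{T}(v_1,v_2,v_3)=\inner{v_1\otimes v_2}{B_jv_3}$. In that case its absolute value is at most $2^{-j}Z\norm{v_1}\norm{v_2}\norm{v_3}$. By symmetry,
\[
\mc{T}(w,w,w)=\sum_{i\le j}\mc{T}\Big(w^{(i)},\ w^{(j)},\ \sum_{l\ge j}\nu_{ijl}\,w^{(l)}\Big),
\]
where $\nu_{ijl}\in\{1,3,6\}$ is the number of orderings of $(i,j,l)$. The last argument lies in the range of $\Pi_j$, and by orthogonality its norm is at most $6a$. With $\beta_j=2^{-j/2}\norm{w^{(j)}}$, it follows that
\[
|\mc{T}(w,w,w)|\le6aZ\sum_{i\le j}2^{-(j-i)/2}\beta_i\beta_j\le24aZ\sum_j\beta_j^2\le48aZ\big(w^t\Sigma^{1/2}w+\delta a^2\big).
\]
The second inequality uses Cauchy--Schwarz for each fixed value of $j-i$, and the third is (\ref{eq:blocks}).

Finally, set $\Lambda=48\lambda$. Since $w^t\Sigma^{1/2}w+\delta a^2\le2a^2$,
\[
\mc{T}(w,w,w)-\Lambda a\,w^t\Sigma^{1/2}w\le\Lambda\delta a^3+96a^3(Z-\lambda)_+
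\]
for all $\norm{w}\le a$. The lemma follows from (\ref{eq:tail}).
\end{proof}

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}
\label{app:upper}
Set $K=\sup_{s\le t\le a}V(t)\omega(t)/t^2$. Let $\mu_t=(\phi(t)-\phi(-t))/2t$ be the mean slope of $\phi$ on $[-t,t]$, and let
\[
H_t(u,v)=\psi(u,v)-\mu_t^2(u-v)^2 .
\]
We first bound the increments of $H_s$.

\begin{lem}
\label{lem:lip}
We have $\mu_s^2\le V(a)^2/(4a^2)+3Ka$. For all $z,z'\in[-a,a]^2$,
\[
|H_s(z)-H_s(z')|\le32K\max\{s,|z|,|z'|\}^2\,|z-z'| .
\]
\end{lem}

\begin{proof}
Fix $t\in[s,a]$. We have $|\mu_t|\le V(t)/2t$, and $|\phi'-\mu_t|\le\omega(t)$ almost everywhere on $[-t,t]$. For every $v$ and almost every $u$ in this interval,
\[
\partial_uH_t=2\big(\phi(u)-\phi(v)\big)\big(\phi'(u)-\mu_t\big)+2\mu_t\big(\phi(u)-\phi(v)-\mu_t(u-v)\big).
\]
Each of the two terms is at most $2V(t)\omega(t)$ in absolute value, so $|\partial_uH_t|\le4Kt^2$.

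For $t'\in[t/2,t]$ we have $|\mu_t-\mu_{t'}|\le\omega(t)$ and $|\mu_t|+|\mu_{t'}|\le3V(t)/2t$. Thus $|\mu_t^2-\mu_{t'}^2|\le\frac32Kt$. Passing from $t$ to $s$ by repeated halving, with a possibly shorter last step, gives
\[
|\mu_t^2-\mu_s^2|\le3Kt .
\]
The case $t=a$ is the first claim. Since $H_s=H_t+(\mu_t^2-\mu_s^2)(u-v)^2$, we also get $|\partial_uH_s|\le16Kt^2$ on $[-t,t]^2$. By symmetry the same holds for $\partial_vH_s$. Taking $t=\max\{s,|z|,|z'|\}$ gives the second claim.
\end{proof}

We will use the Sudakov--Fernique inequality for processes with equal means, \cite[Theorem 2.2.3]{at}. Let $X,Y$ be continuous centered Gaussian processes on a compact set, with $\EE(X(w)-X(w'))^2\le\EE(Y(w)-Y(w'))^2$ for all $w,w'$. Then $\EE\sup(X-Q)\le\EE\sup(Y-Q)$ for every continuous deterministic function $Q$.

\begin{proof}[Proof of (\ref{eq:upper})]
Let $\pi_1,\pi_2,\pi_3$ be the linear forms $u$, $v$ and $(u+v)/2$ on $\RR^2$. At most one of them vanishes at any non-zero point. Hence $\sum_l\pi_l(z)^4\pi_l(\zeta)^2>0$ whenever $z,\zeta\ne0$. By compactness and homogeneity, this sum is at least $c|z|^4|\zeta|^2$. Also, $|\alpha^3-\beta^3|\ge\frac34\alpha^2|\alpha-\beta|$ for all real $\alpha,\beta$. Taking $\zeta=z-z'$, and using the symmetry between $z$ and $z'$, we obtain
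\[
\sum_{l=1}^3\big(\pi_l(z)^3-\pi_l(z')^3\big)^2\ge c\max\{|z|,|z'|\}^4\,|z-z'|^2 .
\]
Together with Lemma \ref{lem:lip}, this gives for $z,z'\in[-a,a]^2$
\begin{equation}
\label{eq:increments}
\big(H_s(z)-H_s(z')\big)^2\le CK^2\sum_{l=1}^3\Big[s^4\big(\pi_l(z)-\pi_l(z')\big)^2+\big(\pi_l(z)^3-\pi_l(z')^3\big)^2\Big].
\end{equation}

Fix a sample. Let $b_1,\dots,b_N$, with $N=3n$, list the vectors $x_i$, $x_i'$ and $(x_i+x_i')/2$. Let $\Sigma$ and $\Lambda$ be as in Lemma \ref{lem:cubic}, with $\delta=s^2/a^2$. On the ball $\norm{w}\le a$, define
\begin{align*}
X(w)&=\frac1{\sqrt n}\sum_{i=1}^ng_iH_s(z_i(w)),\\
Y(w)&=\frac{C_1K}{\sqrt N}\sum_{i=1}^N\big(s^2g_i'\inner{w}{b_i}+g_i''\inner{w}{b_i}^3\big),\\
Q(w)&=C_1K\Lambda a\,w^t\Sigma^{1/2}w .
\end{align*}
By (\ref{eq:increments}), the increments of $Y$ dominate those of $X$ when the absolute constant $C_1$ is large enough. The linear part of $Y$ has expected supremum at most $C_1Ks^2a$, and Lemma \ref{lem:cubic} applies to the cubic part. Therefore
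\[
\EE\sup(X-Q)\le\EE\sup(Y-Q)\le C_1(1+3\Lambda)Kas^2 .
\]
For every $A\in\mc{G}_{a,s}$ we also have
\[
\frac1k\sum_jQ(w_j)=C_1K\Lambda a\inner{M_A}{\Sigma^{1/2}}\le C_1\Lambda Kas^2 .
\]
Adding the two estimates yields $\EE\sup_A\frac1k\sum_jX(w_j)\le C\Lambda Kas^2$.

Finally, with $\Delta_i=x_i-x_i'$,
\[
\frac1{\sqrt n}\sum_ig_i\rho_A(x_i,x_i')=\mu_s^2\Big\langle M_A,\frac1{\sqrt n}\sum_ig_i\Delta_i\Delta_i^t\Big\rangle+\frac1k\sum_jX(w_j).
\]
As in \cite{vb}, Cauchy--Schwarz bounds the expected supremum of the first term by $4\mu_s^2s^2$. By Lemma \ref{lem:lip}, the expected supremum of the whole expression is thus at most $C\Lambda s^2\Psi_\phi(a,s)$. Replacing the Gaussians by signs costs at most a factor $\sqrt{\pi/2}$, and $\Lambda\le C\sqrt{\log(ea/s)}$. This proves (\ref{eq:upper}).
\end{proof}

\section{Proof of Lemma \ref{lem:marchaud}}
\label{app:marchaud}
\begin{proof}
Let $p_0=\mathbb{P}(S=0)=2^{-q}\binom{q}{q/2}\ge1/\sqrt{2q}$. Since $4$ divides $q$, we have $\chi=1$ on the event $S=0$. Let $U$ be independent of the signs, with a fixed smooth density supported in $[-1,1]^2$. For continuous $F$, define
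\[
W_jF(z)=-\frac1{p_0}\,\EE\big[\chi\,\mathbf 1_{\{S\ne0\}}\,F(z+ST_jU/q)\big].
\]
Then $(I-W_j)G(z)=p_0^{-1}\EE\,\chi\,G(z+ST_jU/q)$. Conditioning on $U$ gives
\begin{equation}
\label{eq:approx}
|(I-W_j)G(z)|\le\sqrt{2q}\,D_q(T_j)\qquad\text{for }|z|\le3T_j .
\end{equation}

The operator $W_j$ is a convolution. Its kernel is a combination of dilates of the density of $U$, with coefficients of total absolute value at most $1/p_0$. The dilation factors have absolute values between $T_j/q$ and $T_j$. Consequently,
\begin{equation}
\label{eq:kernel}
|W_jF(z)|\le\sqrt{2q}\sup_{|z'-z|\le T_j}|F(z')|,\qquad
|\partial_u\partial_vW_jF(z)|\le\frac{Cq^{5/2}}{T_j^2}\sup_{|z'-z|\le T_j}|F(z')| .
\end{equation}
Convolutions commute, so we have the telescoping identity
\[
G=(I+W_0)(I-W_0)G+\sum_{j=0}^{J-1}(W_j+W_{j+1})(W_j-W_{j+1})G+W_J^2G .
\]
We bound the seminorm $\Box_t$ of each term. For this we use $\Box_tF\le4\sup|F|$ and, for smooth $F$, $\Box_tF\le4t^2\sup|\partial_u\partial_vF|$. Both suprema are over $[-t,t]^2$.

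On $[-t,t]^2$, the first term involves $(I-W_0)G$ only at points with $|z|\le2t$. By (\ref{eq:approx}) and (\ref{eq:kernel}), it contributes at most $CqD_q(T_0)$.

The $j$-th term of the sum involves $(W_j-W_{j+1})G$ only at points with $|z|\le t+2T_j\le3T_j$. By (\ref{eq:approx}) for $j$ and $j+1$, this function is bounded there by $\sqrt{2q}\,(D_q(T_j)+D_q(T_{j+1}))$. By the derivative bound in (\ref{eq:kernel}), the term contributes at most
\[
Cq^3t^2\big(D_q(T_j)+D_q(T_{j+1})\big)\big/T_j^2 .
\]

For the last term, $|W_JG|\le\sqrt{2q}\,D_0(T_J)$ at points with $|z|\le2T_J$. It therefore contributes at most $Cq^3t^2D_0(T_J)/T_J^2$. Summing the contributions and dividing by $t^2=T_0^2$ proves the lemma.
\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}
\label{app:lower}
\begin{proof}
It suffices to treat each of the two terms of $\Psi_\phi(a,s)=V(a)^2/a^2+aK$ separately, assuming that the term is positive. In both cases we take $r=a$, so that $\eta=a/\sqrt n\to0$.

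Choose $t\in[s,a]$ with $V(t)\omega(t)/t^2\ge K/2$. For large $n$ we have $a\le tn^{1/4}$ and, by (\ref{eq:liminf}), $\omega_\eta(t)\ge\omega(t)/2$. Lemma \ref{lem:master} then gives
\[
\gamma_n(14a,s)\ge\frac{c}{\log^4(ea/s)}\,\frac{s^2aK}{\sqrt n}.
\]

For the other term, note that $V(a)\le\int_{-a}^a|\phi'|$. Hence there is a point of differentiability $u\in[-a,a]$ with $|\phi'(u)|\ge V(a)/2a$. Choose $v\in[-a,a]$ with $|\phi(u)-\phi(v)|\ge V(a)/2$. As $\eta\to0$,
\[
\frac{|G(u,v)|}{\eta}\ \longrightarrow\ 2\,|\phi(u)-\phi(v)|\,|\phi'(u)|\ \ge\ \frac{V(a)^2}{2a}.
\]
Thus $D_0(a)\ge V(a)^2/(4\sqrt n)$ for large $n$. Lemma \ref{lem:construct}, with $q=0$ and $T=r=a$, gives $\gamma_n(7a,s)\ge cs^2V(a)^2/(a^2\sqrt n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:quarter}}
\label{app:quarter}
\begin{proof}[Proof of the lower bound]
Choose $t_0\ge1$ such that $\phi$ is not affine on $[-t_0,t_0]$. Then $V(t_0)\omega(t_0)>0$. By (\ref{eq:liminf}), there is $\eta_0\in(0,1]$ such that $\omega_\eta(t_0)\ge\omega(t_0)/2$ for all $\eta\le\eta_0$.

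Let $s\le1$ and $14t_0\le a\le\infty$. Apply Lemma \ref{lem:master} with $t=t_0$ and $r=\eta_0\min\{a/14,n^{1/4}\}$. Since $r/\sqrt n\le\eta_0$, we obtain for all $n$
\begin{equation}
\label{eq:nonaffine}
\gamma_n(a,s)\ge\frac{c_\phi}{\log^4(en)}\,\frac{s^2\min\{a,n^{1/4}\}}{\sqrt n}.
\end{equation}
The case $a=\infty$ is the claim.
\end{proof}

\begin{proof}[Proof of the upper bound]
Set $L=\norm{\phi}_{Lip}$. We may assume that $\phi(0)=0$, since adding a constant to $\phi$ does not change $\rho_A$. Fix a sample. For $f\in\RR^n$, write $\norm{f}_n^2=\frac1n\sum_if_i^2$, and let $f^2$ be the coordinatewise square.

Let $\mc{U}\subset[-2,2]^n$ consist of the vectors
\[
f=\big(\varphi(\inner{w}{x_i})-\varphi(\inner{w}{x_i'})\big)_{i\le n},
\]
where $\norm{w}\le1$ and $\varphi$ is any $1$-Lipschitz function with $\varphi(0)=0$. Let $0<\delta\le2$. By the dual Sudakov inequality, \cite[Section 3.3]{lt}, the unit ball has a $\delta$-net of log-cardinality at most $C\log(en)/\delta^2$ in the seminorm $\max_i|z_i(w)|$. The functions $\varphi$ have a uniform $\delta$-net on $[-1,1]$ of log-cardinality at most $C/\delta$. Hence every subset of $\mc{U}$ contains a $\delta$-net of itself, in $\norm{\cdot}_\infty$, of log-cardinality at most $C\log(en)/\delta^2$.

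Let $\mc{U}_\tau=\{f\in\mc{U}:\norm{f}_n\le\tau\}$. This set contains $0$, and any two of its elements satisfy $\norm{f^2-f'^2}_n\le2\tau\norm{f-f'}_\infty$. Dudley's entropy integral, truncated at $\tau/\sqrt n$ (see \cite{sst}), therefore gives
\[
\Rad(\{f^2:f\in\mc{U}_\tau\})\le\frac{4\tau}{\sqrt n}+\frac{C}{\sqrt n}\int_{\tau/\sqrt n}^{2\tau}\frac{\tau\sqrt{\log(en)}}{\delta}\,d\delta\le\frac{C\tau\log^{3/2}(en)}{\sqrt n}.
\]
Let $\tau$ range over the powers of $2$ in $[n^{-1/2},2]$, and set
\[
Z=\sum_\tau\frac1\tau\sup_{f\in\mc{U}_\tau}\frac1n\sum_i\eps_if_i^2 .
\]
The summands are non-negative, and $\EE Z\le C\log^{5/2}(en)/\sqrt n$. Every $f\in\mc{U}$ belongs to one of these $\mc{U}_\tau$ with $\tau\le2(\norm{f}_n+n^{-1/2})$. Thus
\[
\frac1n\sum_i\eps_if_i^2\le2Z\big(\norm{f}_n+n^{-1/2}\big)\qquad\text{for all }f\in\mc{U}.
\]

Let $\Gamma=\frac1n\sum_i(x_i-x_i')(x_i-x_i')^t$, so that $\tr\Gamma\le4$. For a column $w\ne0$, let $f\in\mc{U}$ correspond to the vector $w/\norm{w}$ and the function $\varphi(u)=\phi(\norm{w}u)/(L\norm{w})$. Then $\psi(z_i(w))=L^2\norm{w}^2f_i^2$ and $\norm{w}\norm{f}_n\le(w^t\Gamma w)^{1/2}$. Averaging over the columns and applying Cauchy--Schwarz, we get for every $A$
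\begin{equation}
\label{eq:trace}
\frac1n\sum_i\eps_i\rho_A(x_i,x_i')\le2L^2Z\Big(\sqrt{\tr M_A\cdot\inner{M_A}{\Gamma}}+\frac{\tr M_A}{\sqrt n}\Big).
\end{equation}
Projecting the columns onto the span of the sample does not change the distances, and does not increase any Schatten norm of $M_A$. We may thus assume that $M_A$ has rank at most $2n$, so that $\tr M_A\le\sqrt{2n}\,s^2$. Also, $\inner{M_A}{\Gamma}\le4\norm{M_A}_{op}\le4s^2$. The right side of (\ref{eq:trace}) is then at most $CL^2s^2n^{1/4}Z$. Taking expectations finishes the proof.
\end{proof}

\section{Proofs of Corollaries \ref{cor:iff} and \ref{cor:finite}}
\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:iff}]
The ratio $V(t)\omega(t)/t^2$ is bounded on $[1,\infty)$. So if (b) holds and $a$ is fixed, then $\Psi_\phi(a,s)$ is at most a constant times a power of $\log(ea/s)$. Now (a) follows from (\ref{eq:upper}).

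Conversely, assume (a) and let $t\le1$. Apply (\ref{eq:lower}) with $a=1$, $s=t$ and $n$ large, and compare it with (a) for $R_n(14,t)$. This gives
\[
V(t)\omega(t)/t^2\le\Psi_\phi(1,t)\le CB\log^{B+4}(14e/t),
\]
which implies (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
For (a), the upper bound follows from (\ref{eq:upper}) when $a\le sn^{1/4}$, and from Theorem \ref{thm:quarter} otherwise. For the lower bound, apply Lemma \ref{lem:master} with $t=s$ and $r=\min\{a/14,sn^{1/4}\}$. Here $V(s)=s$, and $\omega_\eta(s)=1$ because $\eta\le s$.

For (b), take $a_\phi=14t_0$, with $t_0$ as in Section \ref{app:quarter}. The lower bound is (\ref{eq:nonaffine}). Since $\omega$ is bounded and $\omega(t)=O(t)$ near $0$, the ratio $V(t)\omega(t)/t^2$ is bounded on $(0,\infty)$. Hence $\Psi_\phi(a,s)\le C_\phi a$. The upper bound follows from (\ref{eq:upper}) when $a\le n^{1/4}$, and from Theorem \ref{thm:quarter} otherwise.
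\end{proof}

\end{document}
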